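# SPARSITY CONSTRAINTS AND THE IDENTIFIABILITY OF DIFFUSION COEFFICIENTS: THE CRITICAL SOBOLEV EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a scalar coefficient $a$ is determined by the solution of $-\operatorname{div}(a\nabla u)=f$ with zero boundary values, for a smooth positive source on a smooth bounded domain of dimension $d\ge3$. For coefficients of contrast at most $K$, we show that the critical Sobolev exponent lies below $2$ by an amount of exact order $K^{-1/2}$. There are constants $c,C>0$, depending only on $d$, such that a coefficient in $W^{1,p}$ with $p\ge2-cK^{-1/2}$ is determined among all measurable, uniformly elliptic coefficients, whereas for $1<p\le2-CK^{-1/2}$ two different coefficients in $W^{1,p}$ have the same solution. Hence, if the contrast is not restricted, the known $H^1$ condition is optimal and bounded variation is not sufficient. As a consequence, we determine exactly which weights $2^{\tau j}$ on the wavelet levels $j$ allow an $\ell^q$ penalty, $1\le q\le2$, to recover all coefficients of finite penalty at every contrast.

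**Key words.** parameter identification, identifiability, sparsity constraints, Tikhonov regularization, higher integrability

**AMS subject classifications.** 35R30, 35J25, 65J20, 65N21

## 1. Introduction

Let $u(a)\in H_0^1(\Omega)$ denote the solution of

$$-\operatorname{div}(a\nabla u)=f\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

where $f>0$ is fixed and $a$ belongs to

$$\mathcal A_K=\{a\in L^\infty(\Omega):K^{-1/2}\le a\le K^{1/2}\}.$$

The number $K\ge1$ bounds the contrast of the medium. The inverse problem is to recover a coefficient $a^*$ from data $u^\delta$ with $\|u^\delta-u(a^*)\|_{H^1}\le\delta$. Regularization with sparsity constraints [9, 15] approximates $a^*$ by minimizers of

$$\Theta(a)=\int_\Omega a\,|\nabla u(a)-\nabla u^\delta|^2\,dz+\alpha\Phi(a-a^0), \tag{1.2}$$

where $a^0$ is a background and $\Phi$ is a weighted $\ell^q$ penalty on the coefficients in a basis.

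Lorenz, Maass, and Muoi [14] minimized (1.2) in a planar example by iterated soft shrinkage and its accelerated versions. They judged the methods by the distance of the iterates from a discontinuous $a^*$. That distance can tend to zero for all coefficients of finite penalty only if these coefficients are determined by their data. Sparsity penalties, like total variation [7], are chosen because they impose little regularity. This raises the question of how much regularity is needed.

Classical identifiability results assume smooth or piecewise smooth data; see [1, 13, 20, 21], and see [4] for sources that change sign. Bonito, Cohen, DeVore, Petrova, and Welper [5] proved stability for coefficients in $H^1$. They extended it to $H^s$ for all $s>1/2$ when the coefficients also have vanishing mean oscillation, and to some range $s^*<s<1$ without this assumption. They left identifiability for general coefficients open. These results, and the role of $BV$ in the theory of transport equations, suggest that $H^s$ with $s>1/2$, or $BV$, might always be sufficient.

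We show that this is false in dimension $d\ge3$, and we locate the threshold. For smooth $\Omega$ and smooth $f>0$, let $p^*(K)$ be the infimum of all $p\ge1$ such that $a\mapsto u(a)$ is injective on $\mathcal A_K\cap W^{1,p}(\Omega)$. Theorems 3.2 and 5.1 give

$$2-\frac{C}{\sqrt K}\le p^*(K)\le2-\frac{c}{\sqrt K} \tag{1.3}$$

with positive constants that depend only on $d$. The main result is the left inequality. For every $p<2$ and $s<1$ it provides, at sufficiently large contrast, two coefficients in $W^{1,p}\cap H^s$ with the same solution. In Theorem 6.1 we deduce that a wavelet penalty with exponent $q\in[1,2]$ and weights $2^{\tau j}$ recovers all coefficients of finite penalty, at every contrast, if and only if $\tau\ge2-d+dq/2$. In three dimensions, no unweighted penalty with $1\le q\le2$ has this property.

In the counterexample, the difference of the two coefficients is carried along the gradient lines of $u$ and is split into finer and finer pieces of mean zero. Loss of uniqueness through such mixing is familiar for transport equations [8, 10], where the vector field need not be a gradient. Mixing across a hypersurface would leave a singular set too large for $W^{1,p}$. We therefore also focus the flux, so that the mixing is completed on a Cantor set of dimension at most $d-2+CK^{-1/2}$. The focusing uses sector coefficients of the kind introduced by Piccinini and Spagnolo [19].

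For the Calderón problem, non-uniqueness has recently been shown for bounded scalar conductivities in three dimensions [18], and in $W^{1,p}$, $p<2$, for $d\ge3$ [22]. The same limiting exponent appears there. Those results concern equal boundary measurements, which do not imply equal potentials in the interior, and we do not use them.

Section 2 fixes the setting, and Section 3 proves identifiability above the threshold. Section 4 constructs the building blocks of the counterexample, which is assembled in Section 5. Section 6 treats sparsity regularization.

## 2. Setting and basic tools

The following assumption is in force in all sections.

**ASSUMPTION 1.** *The dimension is $d\ge3$, the domain $\Omega\subset\mathbb R^d$ is bounded with $C^\infty$ boundary, and $f\in C^\infty(\overline\Omega)$ is strictly positive.*

### 2.1. Notation and function spaces

We put $m=d-1$ and write points as $z=(x,t)\in\mathbb R^m\times\mathbb R$. The space $W^{s,q}$ consists of the functions with $s$ derivatives in $L^q$. For $1<p<2$ we use two Gagliardo–Nirenberg relations on $\Omega$; see [6]:

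$$\|g\|_{W^{p,1}}\le C\|g\|_{L^1}^{1-p/2}\|g\|_{W^{2,1}}^{p/2}, \tag{2.1}$$

$$W^{p,1}\cap L^\infty\subset W^{1,p}\cap H^{p/2}. \tag{2.2}$$

### 2.2. Flux charts

We describe solutions by their potential together with a label for each gradient line. The following definition will also be used in the plane.

**DEFINITION 2.1.** *A flux chart is a smooth map $T=(\xi,v)$ from an open subset of $\mathbb R^m\times\mathbb R$ to $\mathbb R^m\times\mathbb R$ such that $\det DT>0$ and $\nabla\xi_l\cdot\nabla v=0$ for $l=1,\dots,m$. Its coefficient is $A_T=\det DT/|\nabla v|^2$.*

**LEMMA 2.2.** *For every smooth function $S(\xi,v)$,*

$$\operatorname{div}\big(A_T\,(S\circ T)\,\nabla v\big)=\det DT\cdot(\partial_vS)\circ T. \tag{2.3}$$

*Proof.* The last row of the cofactor matrix of $DT$ is orthogonal to all $\nabla\xi_l$, and its scalar product with $\nabla v$ is $\det DT$. It therefore equals $A_T\nabla v$. The rows of a cofactor matrix are divergence free, and the chain rule gives (2.3). ∎

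A flux chart on the whole space that equals the identity outside a compact set is a proper local diffeomorphism, hence a diffeomorphism.

## 3. Identifiability above the critical exponent

We need Meyers' higher integrability [17] with the right dependence on the contrast. For completeness we derive it with the reflection operator of Eyre and Milton [12].

**LEMMA 3.1.** *There is $c'=c'(d)\in(0,1)$ such that $\nabla u(a)\in L^q_{\rm loc}(\Omega)$ for $a\in\mathcal A_K$ and $q=2+c'/\sqrt K$.*

*Proof.* Let $P$ be the orthogonal projection of $L^2(\mathbb R^d;\mathbb R^d)$ onto the gradients, and let $R=2P-I$. This operator is an isometry of $L^2$ and is bounded on $L^3$. By interpolation, $\|R\|_{L^q\to L^q}\le e^{C(q-2)}$ for $2\le q\le3$.

Extend $a$ by $1$ and put $\nu=(1-a)/(1+a)$. Then $|\nu|\le(\sqrt K-1)/(\sqrt K+1)$. For small $c'$, the operator $R\nu$ is thus a contraction on both $L^2$ and $L^q$, and $q\le2d/(d-2)$.

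Let $u=u(a)$, $\chi\in C_c^\infty(\Omega)$, and $e=\nabla(\chi u)$. Then $\operatorname{div}(ae)=\operatorname{div}g$, where $g=au\nabla\chi+\nabla N$ and $N$ is the Newtonian potential of $a\nabla u\cdot\nabla\chi-\chi f$. By the Sobolev embedding, $g\in L^2\cap L^q$. The field $j=ae-g$ is divergence free, so $R(e+j)=e-j$. For $X=e+j$ this reads

$$X=R\big(\nu X+(1+\nu)g\big).$$

The Neumann series gives $X\in L^q$, and hence $e=(X+g)/(1+a)\in L^q$. ∎

**THEOREM 3.2.** *There is $c=c(d)>0$ with the following property. Let $a\in\mathcal A_K\cap W^{1,p}(\Omega)$ with $p\ge2-c/\sqrt K$. If $b\in\mathcal A_{K'}$ for some $K'$ and $u(b)=u(a)$, then $b=a$.*

*Proof.* Let $u=u(a)$ and $c=c'/4$, so that $1/p+1/q<1$ for the exponent $q$ of Lemma 3.1. We may then test (1.1) with $\phi/a$ for $\phi\in C_c^\infty(\Omega)$, and we obtain

$$-a\Delta u=f+\nabla a\cdot\nabla u. \tag{3.1}$$

The right-hand side is locally in $L^s$ for some $s>1$. Thus $X=\nabla u\in W^{1,s}_{\rm loc}$. Almost everywhere on $\{X=0\}$ we have $DX=0$, and hence $f=0$ by (3.1). It follows that $X\ne0$ almost everywhere.

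The difference $h=b-a$ satisfies $\operatorname{div}(hX)=0$. Let $a_\varepsilon,h_\varepsilon$ be mollifications. The commutator lemma of DiPerna and Lions [11] states that $\operatorname{div}(g_\varepsilon X)-(\operatorname{div}(gX))_\varepsilon\to0$ in $L^1_{\rm loc}$ if $g\in L^\infty$ and $X\in W^{1,1}_{\rm loc}$. Consequently,

$$\operatorname{div}(a_\varepsilon X)\to-f,\qquad\operatorname{div}(h_\varepsilon X)\to0\qquad\text{in }L^1_{\rm loc}.$$

For $\eta>0$, the function $H(a,h)=(h^2+\eta^2a^2)^{1/2}$ is homogeneous of degree one. Therefore

$$\operatorname{div}\big(H(a_\varepsilon,h_\varepsilon)X\big)=\partial_aH\,\operatorname{div}(a_\varepsilon X)+\partial_hH\,\operatorname{div}(h_\varepsilon X),$$

where $|\partial_aH|\le\eta$ and $|\partial_hH|\le1$. Letting first $\varepsilon\to0$ and then $\eta\to0$ yields $\operatorname{div}(|h|\nabla u)=0$. Testing with $u$ gives $\int_\Omega|h||\nabla u|^2=0$, so $h=0$. ∎

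## 4. Cells

In this section we construct a smooth medium that leaves a uniform flow unchanged outside a cube and contains small cubes in which the flow is again uniform. Unless stated otherwise, $C$ depends only on $d$.

### 4.1. Definition and insertion

Let $Q=[-10,10]^m$ and $Z=[-10,10]^d$. Let $\mathcal V$ be the space of smooth vector fields on $\mathbb R^m$ with support in $[-1,1]^m$, equipped with the $C^3$ norm $\|\cdot\|$.

**DEFINITION 4.1.** *A cell is a flux chart $T=(\xi,v)$ on $\mathbb R^d$ that equals the identity outside a compact subset of the interior of $Z$, together with $n$ disjoint cubes $Z_i=z_i+rZ$ in the interior of $Z$, called children. We require the following for some $G,\kappa>0$.*

1. *On each child,*
$$T\big(z_i+r(y,\tau)\big)=\big(\Xi_i(y),\,v_i+Gr\tau\big),\qquad(y,\tau)\in Z,$$
*where the label map $\Xi_i(y)=D_iy+\xi_i$ is affine, $D_i$ is a positive diagonal matrix, and $\det D_i=Gr^m$.*
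2. *For every $V\in\mathcal V$ there are $V_i\in\mathcal V$ with $\|V_i\|\le\kappa\|V\|$ and*
$$\operatorname{div}V=\sum_{i=1}^n(\operatorname{div}V_i)\circ\Xi_i^{-1}. \tag{4.1}$$

*If $w$ is the smallest diagonal entry of the matrices $D_i$, then the cost of the cell is*

$$\Gamma=\max\{1,\ nr^{d-2},\ (Gr)^{-1},\ r/w\}.$$

On the children we have $\det DT=|\nabla v|^2=G^2$ and $A_T=1$. Since $T$ maps $Z$ onto itself, $Gr$ and all entries of the $D_i$ are less than one, and

$$nG^2r^d<1. \tag{4.2}$$

A second cell $T'=(\xi',v')$ can be *inserted* into all children by setting

$$\widetilde T(z_i+rz)=\big(\Xi_i(\xi'(z)),\,v_i+Grv'(z)\big),\qquad z\in Z,$$

and $\widetilde T=T$ elsewhere. The result is a cell, whose children are the copies of the children of $T'$. Its coefficient at $z_i+rz$ is $A_{T'}(z)$, so insertion produces no new values of the coefficient. The parameters $n,r,G,\kappa$ are multiplied, and the cost is at most $\Gamma\Gamma'$.

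We obtain (4.1) from lattices of label maps. For $\delta,w\in(0,1/100]$ and $j\in\{1,\dots,m\}$, let $D_{(j)}$ be the diagonal matrix with $j$th entry $\delta$ and all other entries $w$. Put

$$\Xi_{j,k}(y)=D_{(j)}(y+k),\qquad k\in\mathbb Z^m,\quad|D_{(j)}k|_\infty\le1.01. \tag{4.3}$$

There are at most $C\delta^{-1}w^{1-m}$ such maps, and $\Xi_{j,k}(Q)\subset(-2,2)^m$.

**LEMMA 4.2.** *If every map in (4.3) is the label map of $N$ children, then Condition 2 of Definition 4.1 holds with $\kappa=C/(N\delta)$.*

*Proof.* Fix $\zeta\in C_c^\infty((-1,1)^m)$ with $\sum_k\zeta(\cdot-k)=1$. For $V=\sum_jV^je_j$, assign to each child with label map $\Xi_{j,k}$ the field

$$V_{j,k}(y)=(N\delta)^{-1}\zeta(y)\,V^j(\Xi_{j,k}(y))\,e_j.$$

This expression vanishes for the indices excluded in (4.3), and $\|V_{j,k}\|\le C(N\delta)^{-1}\|V\|$. Moreover,

$$(\operatorname{div}V_{j,k})(\Xi_{j,k}^{-1}\xi)=N^{-1}\partial_{\xi_j}\big[\zeta(D_{(j)}^{-1}\xi-k)V^j(\xi)\big].$$

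Summation gives (4.1). ∎

### 4.2. A mixing cell

The first cell makes $\kappa$ small. Its contrast and its cost are large but fixed.

**LEMMA 4.3.** *There is a cell with $\kappa=1/2$, depending only on $d$.*

*Proof.* We first show how to realize a gradient flow in the variable $x$. Let $P$ be smooth with compact support in the interior of $Q$. Let $\sigma$ be smooth with compact support in an open interval $I$ and $\int\sigma=1$. Denote by $U(p,t)$ the flow of the equation $\dot t=\sigma(t)$ after time $p$. Then $\partial_tU>0$ and $\partial_pU=\sigma(t)\partial_tU$. Hence

$$v(x,t)=U(P(x),t)\quad\text{satisfies}\quad\nabla v=\partial_tv\,\big(\sigma(t)\nabla P(x),\,1\big). \tag{4.4}$$

We have $v=t$ if $P(x)=0$ or $t\notin\operatorname{supp}\sigma$. As $t$ crosses $I$, the gradient lines of $v$ move by the time-one flow of $\nabla P$.

Let $\delta=1/100$, and choose $N$ such that Lemma 4.2 gives $\kappa\le1/2$. Divide $Z$ into $m\,21^mN$ horizontal slabs of equal height $2\ell$. We assign $N$ slabs to each pair consisting of a direction $j$ and a residue class of $k$ modulo $21$. For one such pair, the boxes $\Xi_{j,k}(Q)$ are disjoint, and there are at most $Cw^{1-m}$ of them.

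Put $r=Mw$ and $G=\delta w^{m-1}/r^m$, so that $Gr=\delta M^{1-m}$. Since $m\ge2$, we can fix $M$ with $10Gr<\ell/2$. We then fix $w$ so small that $10r<\ell/2$ and that $[-1,1]^m$ contains as many disjoint cubes $x_k+rQ$ as there are boxes. This is possible because the available number of cubes is of order $(Mw)^{-m}$.

There is a finite composition of time-one flows of gradient fields, compactly supported in the interior of $Q$, that maps $\Xi_{j,k}(y)$ to $x_k+ry$ for all $y\in Q$ and all $k$ in the class. To see this, choose the $x_k$ different from the centers of the boxes and proceed as follows.

- Shrink every box about its center to a very small cube.
- Move these cubes, one at a time, along polygonal paths to the points $x_k$. The paths can avoid the other cubes because $m\ge2$.
- Dilate the cubes to the size $rQ$.

Each move is generated by a potential that is a linear or diagonal quadratic polynomial near the swept set and vanishes near all other boxes and cubes.

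Let $t_0$ be the middle height of the slab. We realize these flows by (4.4) on consecutive subintervals of $(t_0-\ell,t_0-\ell/2)$. For $|t-t_0|\le\ell/2$ we put

$$v(x,t)=t+\zeta_0(x)\,\vartheta(t-t_0).$$

Here $\zeta_0\in C_c^\infty((-2,2)^m)$ takes values in $[0,1]$ and equals one near $[-1,1]^m$. The function $\vartheta\in C_c^\infty((-\ell/2,\ell/2))$ is odd, $\vartheta'>-1$, and $s+\vartheta(s)=Gs$ for $|s|\le10r$. In the remaining part of the slab we define $v$ by the reflection

$$v(x,t_0+s)=2t_0-v(x,t_0-s),$$

which the middle part already satisfies.

Now $\partial_tv>0$ everywhere. By symmetry, each gradient line leaves the slab at the same $x$ at which it entered. Let $\xi(x,t)$ be this entry point. Then $T=(\xi,v)$ is a flux chart that equals the identity near the boundary of each slab. In the middle part, the gradient lines over $[-1,1]^m$ are vertical. The cubes $(x_k,t_0)+rZ$ therefore satisfy Condition 1 of Definition 4.1 with the label maps $\Xi_{j,k}$. Lemma 4.2 gives Condition 2. ∎

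### 4.3. Focusing in the plane

In this subsection $z=(x,t)\in\mathbb R^2$. A flux chart $T=(\psi,v)$ has the coefficient $|\nabla\psi|/|\nabla v|$. We call $T$ *symmetric* if $\psi$ is odd in $x$ and even in $t$, while $v$ is even in $x$ and odd in $t$. Symmetry allows us to glue flux charts exactly.

**LEMMA 4.4.** *There is $\eta_0>0$ such that the following holds. Let $T_0,T_1$ be symmetric flux charts on $\{1/2<|z|<20\}$ whose $C^3$ distance from the identity is at most $\eta_0$. Then there is a symmetric flux chart $T$ on this annulus with $|DT-I|\le1/10$, with $T=T_0$ for $|z|\le1$, and with $T=T_1$ for $|z|\ge10$.*

*Proof.* Write $T_i=(\psi_i,v_i)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$. We work in the square $|x|,|t|\le9$.

Put $v'=v_0+\chi(|z|)(v_1-v_0)$. For small $\eta_0$, its gradient lines are almost vertical. Let $\psi'$ be constant on these lines, with

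$$\psi'=\psi_0\ \text{ for }|z|\le1,\qquad\psi'=\psi_0+\chi(|z|)(\psi_1-\psi_0)\ \text{ for }t=0.$$

The two prescriptions are compatible, since $\psi_0$ is constant on the gradient lines within $|z|\le2$. The map $(\psi',v')$ is a symmetric flux chart, is close to the identity in $C^2$, and equals $T_1$ for $|x|\ge4$.

Next put $\psi=\psi'+\chi(|t|-3)(\psi_1-\psi')$. Its gradient lines are almost horizontal and symmetric about $x=0$. For $4\le|t|\le8$, let $v$ be constant on these lines and equal to $v_1$ for $x\le-4$. By symmetry, $v=v_1$ also for $x\ge4$.

Where $3<|t|\le5$ or $|t|\ge6$, the function $v_1$ is itself constant on the gradient lines of $\psi$. Hence $v=v_1=v'$ for $4\le|t|\le4.5$, and $v=v_1$ for $|t|\ge7$. We set $v=v'$ for $|t|\le4$.

Then $T=(\psi,v)$ equals $T_0$ for $|z|\le1$. It equals $T_1$ outside $[-7,7]^2$ and extends by $T_1$ to the annulus. The bound for $DT-I$ follows, for small $\eta_0$, from the smooth dependence of flows on their vector fields. ∎

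**LEMMA 4.5.** *Let $0<\varepsilon<1/4$. For every sufficiently small $\varrho>0$ there is a flux chart $T$ on $\mathbb R^2$ with $\varepsilon\le A_T\le1/\varepsilon$ that equals the identity outside a compact subset of $(-1,1)^2$ and satisfies*

$$T(z)=Gz\ \text{ on }[-\varrho,\varrho]^2,\qquad\varrho^{2\varepsilon}\le G\varrho\le1.$$

*Proof.* Let $\varphi$ be the polar angle. Choose a smooth, even, $\pi$-periodic function $B(\varphi)$ with values in $[\varepsilon,1/\varepsilon]$ such that $B=\varepsilon$ for $|\varphi|\le\pi/4$ and $B=1/\varepsilon$ for $|\varphi-\pi/2|\le\pi/6$.

Let $\gamma^2$, with $\gamma>0$, be the first Dirichlet eigenvalue of $-(BY')'=\gamma^2BY$ on $(0,\pi)$, and let $Y>0$ be an eigenfunction. The test function $\min\{\varphi,\pi/4,\pi-\varphi\}$ gives $\gamma^2\le24\varepsilon^2/\pi^2$, so $\gamma<2\varepsilon$. The functions $|z|^{\pm\gamma}Y(\varphi)$ solve $\operatorname{div}(B\nabla v)=0$ in the upper half plane.

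With $\chi$ as in the previous proof, put

$$A=1+\chi(|z|/\varrho)\big(1-\chi(4|z|)\big)(B-1).$$

Thus $A=B$ for $3\varrho\le|z|\le1/2$, and $A=1$ for $|z|\le2\varrho$ and for $|z|\ge1$. Identify $\mathbb R^2$ with $\mathbb C$ and consider

$$\partial_{\bar z}T=\frac{A-1}{A+1}\,\overline{\partial_zT},\qquad T(z)=z+O(1/z)\ \text{ as }z\to\infty.$$

This problem has exactly one solution in $W^{1,2}_{\rm loc}$, and the solution is a homeomorphism of $\mathbb C$ [3]. As $A$ is smooth, $T$ is smooth with positive Jacobian [2]. For $T=\psi+iv$, the equation states that $\nabla\psi=A(\partial_tv,-\partial_xv)$. Hence $T$ is a flux chart with coefficient $A$. By uniqueness it is symmetric, and so $v>0$ for $t>0$.

We estimate $G=T'(0)=\partial_tv(0)$ from below in three steps. The constants $c_i>0$ depend on $\varepsilon$ but not on $\varrho$.

- The area theorem gives $|T(z)-z|\le1$ for $|z|\ge2$. Thus $v\ge1$ on the part of the circle $|z|=4$ where $t\ge2$. On the upper half of the annulus $1/4<|z|<4$, the coefficient does not depend on $\varrho$. The maximum principle and Hopf's lemma yield $v\ge c_1Y$ on $|z|=1/2$.
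- On the upper half of $3\varrho<|z|<1/2$, compare $v$ with $c_1\big(|z|^\gamma-(3\varrho)^{2\gamma}|z|^{-\gamma}\big)Y$. This gives $v\ge c_2\varrho^\gamma Y$ on $|z|=6\varrho$.
- The function $A(\varrho z)$ does not depend on $\varrho$ for $|z|\le6$. The maximum principle and Hopf's lemma at the origin give $G\varrho\ge c_3\varrho^\gamma$.

The map $T$ is conformal for $|z|>1$ and for $|z|<2\varrho$. By the area theorem and Koebe's distortion theorem, there are absolute constants $R$ large and $s$ small such that

$$T(R\,\cdot)/R\qquad\text{and}\qquad T(s\varrho\,\cdot)/(Gs\varrho)$$

are as close to the identity as Lemma 4.4 requires. We apply this lemma at both scales. We obtain a flux chart that equals the identity for $|z|\ge10R$ and equals $Gz$ for $|z|\le s\varrho$. Its coefficient still lies in $[\varepsilon,1/\varepsilon]$.

Finally, we rescale the domain and the image by $1/(20R)$ and rename $s\varrho/(40R)$ as $\varrho$. Since $\gamma<2\varepsilon$, we have $G\varrho\ge\varrho^{2\varepsilon}$ for small $\varrho$. The upper bound holds because $T$ maps $(-1,1)^2$ onto itself. ∎

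### 4.4. A focusing cell

We now pass from the plane to $\mathbb R^d$. A product with the remaining variables would not have compact support. We therefore bend the planar chart around a convex hypersurface with a flat face.

**LEMMA 4.6.** *Let $0<\varepsilon<1/4$. For every sufficiently small $\varrho$ there is a cell with*

$$\varepsilon/C\le A_T\le C/\varepsilon,\qquad r\le\varrho,\qquad\kappa,\Gamma\le C\varrho^{-4\varepsilon}.$$

*Proof.* Take the planar chart of Lemma 4.5 and put $g=G\varrho$. Note that $G\ge1$. For a small constant $c_d$ depending on $d$, let

$$\ell=c_dg,\qquad r=w=\ell\varrho/10,\qquad\delta=Gr=c_dg^2/10.$$

Divide $Z$ into $m\,21^{m-1}$ horizontal slabs of equal height. We assign one slab to each direction $j$ and each residue class of $(k_l)_{l\ne j}$ modulo $21$. We describe the construction for $j=1$ and write $x=(x_1,x')$ and $k=(k_1,k')$.

In the $(x_1,t)$ plane, place one copy of the planar chart, scaled by $\ell$, for each $k_1$ with $|\delta k_1|\le1.01$. Its center is $(\delta k_1,t_{k_1})$, where the height $t_{k_1}$ depends only on $k_1$ modulo $H=\lceil21/g\rceil$. Copies at the same height are disjoint because $H\delta>2\ell$. The $H$ rows fit into the slab if $c_d$ is small, because $H\ell\le22c_d$.

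Together the copies form a planar flux chart. In the variable $s=x_1+2$ we denote it by $(\psi(s,t),v(s,t))$. It is the identity outside a compact subset of the part of the slab with $0<s<4$.

Fix a smooth convex body in $[-3,-2]\times[-3,3]^{m-1}$ whose boundary $\Sigma$ contains the face $\{-2\}\times[-2,2]^{m-1}$. Let $\mathbf n$ be its outer normal. For $\omega\in\Sigma$ and $0<s<4$, set

$$T\big(\omega+s\mathbf n(\omega),t\big)=\big(\omega+\psi(s,t)\mathbf n(\omega),\,v(s,t)\big),$$

and let $T$ be the identity in the rest of the slab.

Since $s$ is the distance from the body, the gradient lines of $v$ keep $\omega$ fixed. Thus $T$ is a flux chart. Its coefficient is the planar coefficient multiplied by $J(\psi,\omega)/J(s,\omega)$. Here $J(s,\omega)=\prod_l(1+s\,\mathsf k_l(\omega))\in[1,C]$, and the $\mathsf k_l$ are the principal curvatures of $\Sigma$. This proves the bounds for $A_T$.

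Over the flat face, $T$ acts as the planar chart in $(x_1,t)$ and leaves $x'$ unchanged. The cubes $(\delta k_1,rk',t_{k_1})+rZ$, with $k$ as in (4.3) and $k'$ in the given class, are disjoint. They satisfy Condition 1 of Definition 4.1 with the label maps $\Xi_{1,k}$.

Lemma 4.2 with $N=1$ gives $\kappa\le C/\delta$. Moreover, $nr^{d-2}\le C/\delta$, $Gr=\delta$, and $w=r$. It remains to note that $1/\delta\le C\varrho^{-4\varepsilon}$. ∎

The focusing cell has very small children and a large $\kappa$. A logarithmic number of mixing cells reduces $\kappa$ at a small total cost.

**PROPOSITION 4.7.** *There are constants $C_0,C_1$, depending only on $d$, such that for each $0<\varepsilon<1/4$ there is a cell with*

$$\varepsilon/C_0\le A_T\le C_0/\varepsilon,\qquad\kappa=1/2,\qquad\Gamma\le r^{-C_1\varepsilon}.$$

*Proof.* Start with the cell of Lemma 4.6. Insert the cell of Lemma 4.3 successively $L=\lceil\log_2(2C\varrho^{-4\varepsilon})\rceil$ times. The resulting cell has $\kappa\le1/2$ and $r\le\varrho$, and its coefficient satisfies the stated bounds. If $\Gamma_0$ is the cost of the mixing cell, the total cost is at most

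$$C\varrho^{-4\varepsilon}\,\Gamma_0^L\le C'\varrho^{-C''\varepsilon},$$

with $C',C''$ depending only on $d$. Choose $\varrho$ so small that $C'\le\varrho^{-\varepsilon}$. ∎

## 5. Non-identifiability below the critical exponent

We now insert the cell of Proposition 4.7 into itself infinitely often.

**THEOREM 5.1.** *There is $C=C(d)$ such that, whenever $1<p\le2-C/\sqrt K$, there are two different coefficients*

$$a,b\in\mathcal A_K\cap W^{p,1}(\Omega)\cap W^{1,p}(\Omega)\cap H^{p/2}(\Omega)$$

*with $u(a)=u(b)$. Their difference has compact support in $\Omega$.*

*Proof.* Put $\varepsilon=4C_0/\sqrt K$ and $\eta=C_1\varepsilon$. If the constant in the theorem is large enough, the hypothesis implies $\varepsilon<1/4$ and $1<p\le2-6\eta$. Fix the cell $T$ of Proposition 4.7. Its parameters satisfy

$$nr^{d-2}\le r^{-\eta},\qquad G\ge r^{\eta-1}\ge1,\qquad w\ge r^{1+\eta}. \tag{5.1}$$

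From now on, $C$ may depend on the cell, on $\Omega$, on $f$, and on the choices in Step 1, but not on the generation indices $j,J$.

*Step 1: a background with uniform gradient.* Let $u_1=u(1)$. By Hopf's lemma, $u_1$ has no critical point in a collar $\{0\le u_1\le c_*\}$ of the boundary. Choose $z_0$ in the interior of this collar.

Using a cutoff in $B_{2s}(z_0)$, replace $u_1$ in $B_s(z_0)$ by its first-order Taylor polynomial. The resulting function $u_0$ satisfies $\nabla u_0-\nabla u_1=O(s)$ and $D^2u_0=O(1)$. For small $s$, the integral curves of $-\nabla u_0$ run through the collar to $\partial\Omega$.

Along these curves, $-\operatorname{div}(a_0\nabla u_0)=f$ is a linear ordinary differential equation for $a_0$. We solve it with $a_0=1$ on $\{u_1\ge c_*\}$. Since $f+\Delta u_0$ is uniformly bounded and supported in $B_{2s}(z_0)$, we get $a_0\in C^\infty(\overline\Omega)$ and $a_0=1+O(s)$. Fix $s$ such that $|a_0-1|\le1/4$.

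Next choose Cartesian coordinates centered at $z_0$, with the $t$-axis in the direction $-\nabla u_0(z_0)$ and a small unit of length $s'$, such that

$$W=Q\times[-10,30]$$

lies in $B_s(z_0)$. On $W$ we have $u_0=c_0-c_1t$ with $c_1>0$. For $u=c_0-c_1v$, equation (1.1) becomes

$$\operatorname{div}(a\nabla v)=\tilde f,\qquad\tilde f=s'f/|\nabla u_0(z_0)|, \tag{5.2}$$

where the gradient in the denominator refers to the original coordinates. In particular, $\partial_ta_0=\tilde f$ on $W$.

*Step 2: the potential.* The cubes of generation $0$ are $Z$ and $Z+20e_d$. Let $T^0$ be the identity. We obtain $T^{j+1}$ from $T^j$ by inserting $T$ into every cube of generation $j$; the children form generation $j+1$.

There are $2n^j$ cubes $Z_\nu=z_\nu+r^jZ$ of generation $j$. On each of them,

$$T^j(z_\nu+r^jz)=L_\nu(z),\qquad T^{j+1}(z_\nu+r^jz)=L_\nu(T(z)),$$

where

$$L_\nu(y,\tau)=\big(\Xi_\nu(y),\,v_\nu+(Gr)^j\tau\big)$$

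and $\Xi_\nu$ is a composition of $j$ label maps. The boxes $R_\nu=L_\nu(Z)$ of one generation have disjoint interiors, and they are nested from one generation to the next.

Write $T^J=(\xi^J,v^J)$ and $A^J=A_{T^J}$. Then $\varepsilon/C_0\le A^J\le C_0/\varepsilon$. Since $G\ge1$, the Jacobians $\det DT^J$ have a positive lower bound independent of $J$. Moreover,

$$\|\nabla v^{j+1}-\nabla v^j\|_{L^2}^2\le C(nG^2r^d)^j.$$

Let $u^J=c_0-c_1v^J$ on $W$ and $u^J=u_0$ elsewhere. By (4.2), these smooth functions converge in $H_0^1(\Omega)$ to a function $u$.

*Step 3: the first coefficient.* On $W$, define

$$M^J=\frac{\tilde f}{\det DT^J}\circ(T^J)^{-1},\qquad S^J(\xi,v)=a_0(\xi,-10)+\int_{-10}^vM^J(\xi,v')\,dv',$$

and put $a^J=A^J\,(S^J\circ T^J)$. By Lemma 2.2, the pair $(a^J,v^J)$ solves (5.2). Also $S^0=a_0$.

Near the bottom and the sides of $W$ we have $a^J=a_0$. On the top face, $a^J-a_0=(S^J-S^0)(\cdot,30)$. We continue this difference to $\partial\Omega$ along the integral curves of $-\nabla u_0$, as a solution of the homogeneous equation $\operatorname{div}((a^J-a_0)\nabla u_0)=0$. These curves do not return to $W$, since $u_0$ decreases along them. Everywhere else we put $a^J=a_0$. Then

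$$a^J\in C^\infty(\overline\Omega),\qquad-\operatorname{div}(a^J\nabla u^J)=f\ \text{ in }\Omega. \tag{5.3}$$

We have $M^J=O(s')$ uniformly in $J$. We can therefore fix $s'$ such that $1/2\le S^J\le2$ on $W$ and $1/2\le a^J\le2$ outside $W$.

The difference $M^{j+1}-M^j$ is supported in the interiors of the boxes $R_\nu$ of generation $j$. For each such box,

$$(M^{j+1}-M^j)\circ L_\nu=G^{-2j}\left[\frac{\tilde f(z_\nu+r^j\,\cdot)}{\det DT}\circ T^{-1}-\tilde f(z_\nu+r^j\,\cdot)\right].$$

The bracket is uniformly bounded in $C^2(Z)$. The linear part of $\Xi_\nu$ is diagonal with entries at least $w^j$. Integration in $v$ thus gives

$$|\partial_\xi^\beta(S^{j+1}-S^j)|\le CG^{-2j}w^{-j|\beta|},\qquad|\beta|\le2.$$

By (5.1),

$$|S^{j+1}-S^j|\le Cr^{(2-2\eta)j},\qquad|\partial_\xi^\beta S^J|\le Cr^{-4\eta J}\quad(|\beta|\le2). \tag{5.4}$$

For fixed $J$, we partition $W$ into pieces: the cubes of generation $j<J$ with their children removed, and the cubes of generation $J$. Consider a piece in a cube $Z_\nu$ of generation $j$.

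The map $L_\nu$ is a contraction, so (5.4) bounds the $y$-derivatives of $S^J\circ L_\nu$ up to order two. On the part of $Z$ that corresponds to this piece, the derivative $\partial_\tau(S^J\circ L_\nu)=(Gr)^jM^J\circ L_\nu$ is uniformly bounded in $C^1$. Hence the derivatives of $z\mapsto a^J(z_\nu+r^jz)$ up to order two are at most $Cr^{-4\eta J}$ on the piece. The region downstream of $W$ is controlled directly by (5.4). Summing over the pieces and using (5.1), we get

$$\|a^J\|_{W^{2,1}(\Omega)}\le Cr^{-4\eta J}\sum_{j=0}^J(nr^{d-2})^j\le Cr^{-5\eta J}. \tag{5.5}$$

The cubes of generation $J$ have total volume at most $Cr^{(2-\eta)J}$. Outside these cubes, $T^{J+1}=T^J$, and (5.4) applies. Therefore

$$\|a^{J+1}-a^J\|_{L^1(\Omega)}\le Cr^{(2-2\eta)J}. \tag{5.6}$$

*Step 4: the difference of the coefficients.* Choose $V\in\mathcal V$ with $\operatorname{div}V\ne0$. Assign $V$ to $Z$ and $-V$ to $Z+20e_d$. Repeated use of (4.1) assigns a field $V_\nu$ to each cube of generation $j$, with $\|V_\nu\|\le2^{-j}\|V\|$. The function $g_\nu=(\operatorname{div}V_\nu)\circ\Xi_\nu^{-1}$ is the sum of the corresponding functions of the children of $Z_\nu$.

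Let $H$ be smooth, with $H=0$ on $(-\infty,-1]$ and $H=1$ on $[1,\infty)$. Put

$$\theta^J(\xi,v)=\sum_{\nu\text{ of generation }J}H\!\left(\frac{v-v_\nu}{(Gr)^J}\right)g_\nu(\xi),\qquad h^J=A^J\,(\theta^J\circ T^J).$$

The function $\theta^0=(H(v)-H(v-20))\operatorname{div}V(\xi)$ has compact support in the interior of $W$.

In $\theta^{j+1}-\theta^j$, group the term of each cube $Z_\nu$ of generation $j$ with the terms of its children. This group vanishes below $R_\nu$, because all its step functions are zero there. It vanishes above $R_\nu$ by (4.1), and it vanishes for $\xi\notin\Xi_\nu(Q)$. It is thus supported in $R_\nu$, and its composition with $L_\nu$ has $C^2$ norm at most $C2^{-j}\|V\|$.

Consequently, we can scale $V$ such that $|\theta^J|\le1/4$ for all $J$. Each $h^J$ is smooth and supported in $W$. In a neighborhood of the face $t=10$ that does not depend on $J$, we have $h^J=\operatorname{div}V(x)$.

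On a piece of generation $j$ from Step 3, only $\theta^0$ and the groups belonging to $Z_\nu$ and its ancestors contribute to $\theta^J$. The passage from the coordinates of $Z_\nu$ to those of an ancestor is an affine contraction. Hence $z\mapsto h^J(z_\nu+r^jz)$ is uniformly bounded in $C^2$ on this piece. Also, $h^{J+1}=h^J$ outside the cubes of generation $J$. Thus (5.5) and (5.6) hold for $h^J$ as well.

By Lemma 2.2, $\operatorname{div}(h^J\nabla v^J)$ vanishes outside the cubes of generation $J$. At the point $z_\nu+r^J(y,\tau)$ of such a cube, it equals

$$(G/r)^JH'(\tau)\operatorname{div}V_\nu(y).$$

We test with a smooth function $\phi$ and integrate by parts in $y$, which gains a factor $r^J$. Since $G\ge1$, (4.2) gives

$$\left|\int_Wh^J\nabla v^J\cdot\nabla\phi\,dz\right|\le C\,2^{-J}(nGr^d)^J\|\nabla\phi\|_\infty\longrightarrow0. \tag{5.7}$$

*Step 5: passage to the limit.* By (2.1), (5.5), and (5.6),

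$$\|a^{J+1}-a^J\|_{W^{p,1}}+\|h^{J+1}-h^J\|_{W^{p,1}}\le Cr^{(2-p-5\eta)J}\le Cr^{\eta J}.$$

Hence $a^J\to a$ and $h^J\to h$ in $W^{p,1}(\Omega)$, and both sequences are uniformly bounded. The limit $h$ is supported in $W$, and $h\ne0$ because $h=\operatorname{div}V(x)$ near $t=10$.

Since $\nabla u^J\to\nabla u$ in $L^2$, equations (5.3) and (5.7) give

$$-\operatorname{div}(a\nabla u)=f,\qquad\operatorname{div}(h\nabla u)=0.$$

Put $b=a+h$. Both $a$ and $b$ take values between $\varepsilon/(4C_0)=K^{-1/2}$ and $4C_0/\varepsilon=K^{1/2}$. Thus $a,b\in\mathcal A_K$ and $u(a)=u(b)=u$. The remaining regularity follows from (2.2). ∎

Theorems 3.2 and 5.1 together prove (1.3).

**REMARK 5.2.**

1. Let $E$ be the intersection over $J$ of the unions of the cubes of generation $J$. By (5.1), its Hausdorff dimension is at most $d-2+C_1\varepsilon$. The functions $u$ and $b-a$ are smooth outside $E$, and $\nabla u\ne0$ on $W\setminus E$. The example therefore does not rely on a region where $u$ is constant.
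2. For large $K$, both coefficients lie in $W^{1,1}\subset BV$. No reconstruction method, including total variation regularization, can recover all coefficients of bounded variation in $\mathcal A_K$.
3. In the $H^s$ results of [5], the assumption of vanishing mean oscillation cannot be dropped for any $s<1$ if the contrast is unrestricted. Without it, the lower limit $s^*$ must tend to one as the contrast grows.

## 6. Consequences for sparsity regularization

Let $\{\varphi_\lambda\}_{\lambda\in\Lambda}$ be an orthonormal basis of $L^2(\mathbb R^d)$ consisting of compactly supported $C^2$ wavelets, with the scaling functions included at level $0$. Denote the level of $\varphi_\lambda$ by $|\lambda|\ge0$. For $1\le q\le2$ and $\tau\ge0$, consider

$$\Phi(g)=\sum_{\lambda\in\Lambda}2^{\tau|\lambda|}|g_\lambda|^q,\qquad g_\lambda=\langle g,\varphi_\lambda\rangle.$$

We use the following standard facts [16], where $1<p<2$:

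$$|g_\lambda|\le C2^{-d|\lambda|/2}\|g\|_\infty,\qquad\|g\|_{H^1}^2\simeq\sum_\lambda2^{2|\lambda|}|g_\lambda|^2,\qquad\|g\|_{W^{p,1}}\simeq\sum_\lambda2^{(p-d/2)|\lambda|}|g_\lambda|. \tag{6.1}$$

We take $a^0=1$ and minimize (1.2) over

$$\mathcal B_K=\{a\in L^\infty(\mathbb R^d):\ |a|\le K,\ a|_\Omega\in\mathcal A_K,\ \Phi(a-1)<\infty\}.$$

Only the restriction of $a$ to $\Omega$ enters the data. The extension to $\mathbb R^d$ avoids the use of boundary wavelets.

**THEOREM 6.1.** *Let $\tau^*=2-d+dq/2$.*

1. *Suppose that $\tau\ge\tau^*$. Let $K\ge1$ and $a^*\in\mathcal B_K$. Choose $\alpha=\alpha(\delta)\to0$ such that $\delta^2/\alpha$ stays bounded, and let $a_\delta\in\mathcal B_K$ satisfy $\Theta(a_\delta)\le\inf_{\mathcal B_K}\Theta+\delta^2$. Then $a_\delta\to a^*$ in $L^2(\Omega)$ as $\delta\to0$.*
2. *Suppose that $\tau<\tau^*$. For all sufficiently large $K$, there are two elements of $\mathcal B_K$ that differ on $\Omega$ and have the same exact data. No reconstruction method converges to both.*

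*Proof.* For the first part, (6.1) gives, for bounded $g$,

$$\|g\|_{H^1}^2\le C\|g\|_\infty^{2-q}\sum_\lambda2^{(2-(2-q)d/2)|\lambda|}|g_\lambda|^q\le C\|g\|_\infty^{2-q}\,\Phi(g). \tag{6.2}$$

Comparison with $a^*$ shows that

$$\Theta(a_\delta)\le(\sqrt K+1)\delta^2+\alpha\Phi(a^*-1).$$

Hence $u(a_\delta)\to u(a^*)$ in $H_0^1(\Omega)$, and $\Phi(a_\delta-1)$ is bounded. By (6.2), every sequence of the $a_\delta$ with $\delta\to0$ has a subsequence that converges in $L^2(\Omega)$ to some $b\in\mathcal A_K$. Passing to the limit in (1.1) gives $u(b)=u(a^*)$. Since $a^*\in H^1(\Omega)$, Theorem 3.2 yields $b=a^*$ on $\Omega$.

For the second part, choose $p\in(1,2)$ with $\tau\le p-d+dq/2$. Take $a,b$ from Theorem 5.1, with a sufficiently large contrast. Extend $a-1$ and $b-1$ to bounded, compactly supported functions in $W^{p,1}(\mathbb R^d)$. For either extension $g$, (6.1) gives

$$\Phi(g)\le C\|g\|_\infty^{q-1}\sum_\lambda2^{(\tau-(q-1)d/2)|\lambda|}|g_\lambda|\le C\|g\|_\infty^{q-1}\|g\|_{W^{p,1}}<\infty.$$

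Both extended coefficients therefore belong to $\mathcal B_K$ for all large $K$. ∎

**REMARK 6.2.** For $d=3$ and $q=1$, the weights $2^{|\lambda|/2}$ are sufficient, and no smaller power is sufficient at every contrast. With unit weights, the condition in Theorem 6.1 reads $q\le2-4/d$, which excludes all $q\in[1,2]$ in three dimensions. The first part of the theorem applies to the output of any algorithm that minimizes (1.2) up to the tolerance $\delta^2$.

## 7. Conclusion

For smooth positive sources on smooth bounded domains in dimension $d\ge3$, the Sobolev exponent needed to identify a diffusion coefficient from one solution is $2$ minus a quantity of exact order $K^{-1/2}$. Above this threshold, higher integrability of the gradient gives uniqueness among all measurable, uniformly elliptic coefficients. Below it, the flux can be focused and mixed on a Cantor set without changing the data. For wavelet penalties this gives the exact condition $\tau\ge2-d+dq/2$ for recovery at every contrast.

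The constants in (1.3) do not match, and we have not determined $p^*(K)$ for a given $K$. In particular, the smallest contrast at which identifiability fails in $BV$ remains open. The mixing cell requires $d\ge3$, so the counterexample does not apply to planar problems.
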